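# Equality Is the Only Obstruction: Trading Precision for Decoding Steps in One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakrabarti, Pitassi and Alman showed that testing long strings for equality forces a one-layer Transformer to use high precision. They proposed choosing the precision for a task by the length of the equality test it contains. Such a rule needs a converse, saying that nothing else forces high precision.

We prove a converse. Take any one-layer softmax Transformer of size $s$, with arbitrary real weights, that generates $T$ tokens from $n$ input tokens over an alphabet $\Sigma$. Let $m$ be the length of the longest equality test embedded in its output. Then a one-layer Transformer with one head, value dimension one and $O(\log n)$ bits of precision reproduces that output on every input in $\mathrm{poly}(m,s,T,\log(n|\Sigma|))$ decoding steps. Any such model that works for every summation order needs $\Omega(m/\log n)$ steps. The extra steps cannot be avoided: there is a constant-size real-valued Transformer with $m=O(\log n)$ whose one-step simulation needs $\Omega(n)$ bits.

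The main ingredient is a theorem about all total functions. If a function has a short one-way protocol under every partition of its variables, then it has a shallow decision tree whose queries count tokens.

## 1 Introduction

Transformers [1] are usually deployed at a much lower numerical precision than they were trained at. This saves memory and time, but it changes what the model can compute. This paper asks, for one-layer models, exactly which tasks are affected.

**Quantization.** Post-training methods round the weights of a trained model [2], and quantization-aware training searches for new low-precision weights [3]. When accuracy drops, the method may be at fault, or there may be no low-precision model for the task at all. We study the second possibility, so the low-precision model may have any weights.

**Theoretical Understanding of Precision.** Most results compare whole classes of models. Constant precision corresponds to $\mathsf{AC}^0$ and logarithmic precision to $\mathsf{TC}^0$ [4, 5, 6]. With a chain of thought, low-precision models can follow a circuit or a Turing machine step by step [5, 7]. Rajaraman, Sundaram and Tesfaye [8] bound the precision that a one-layer attention model can need in terms of its head count, alphabets and input length. These results do not identify the feature of a given task that makes precision necessary.

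**Equality.** Chakrabarti, Pitassi and Alman [9] identified one such feature. They consider the function $\mathsf{EQ}_m(\mathbf y,\mathbf z)$ on $m$-bit strings, under the promise $\mathbf y\le\mathbf z$. For one head and value dimension one, they locate the precision it needs to within a single bit. They suggest that the precision for a general task be set by the length of the equality check it involves. Their lower bound shows that this much precision is necessary. We ask whether it is sufficient.

**One-Layer Transformer Limitations.** Two general lower bound methods apply to one layer. One-way communication bounds the product of heads, dimension and precision [9, 10, 11]. The split VC dimension of Kozachinskiy et al. [12] bounds the model size even at infinite precision. We show that a function to which neither method applies can be computed at logarithmic precision in few decoding steps. The closest earlier characterization is due to Barceló, Kozachinskiy and Steifer [13]. It concerns hard attention, where the number of steps equals the Ehrenfeucht–Haussler rank.

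**Communication and Linear Queries.** Protocols for XOR functions can be converted into parity queries [14, 15], and streaming algorithms that allow deletions can be converted into linear sketches [16, 17]. In those settings the problem comes with a group structure. Without one, Feldman et al. [18] convert streaming algorithms for symmetric functions into mergeable summaries, but the merge rule is arbitrary, whereas attention can only add. Our proof has to find additive structure in a function that is not given with any.

### 1.1 Main Results

A one-layer Transformer reads $n$ tokens from an alphabet $\Sigma$ and then generates one token per *step*. Suppose it runs for $T$ steps with $H$ heads, value dimension $d_v$ and $p$ bits of precision. Its *bandwidth* is
$$T\cdot H(d_v+1)\,p,$$
the number of bits in all of its softmax numerators and denominators. For $T=1$, this is the quantity bounded in [9].

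The *equality length* of a task is the largest $m$ such that the promise problem $\mathsf{EQ}_m$, or its negation, occurs as a subproblem. Section 2 gives the definition. The equality length depends only on the input–output behavior, and not on the weights.

**Theorem 1.1 (Informal).** *Let a real-valued one-layer Transformer of size $s$ generate $T$ tokens, and let $m$ be the equality length of its output. Then*

1. *no bounded-precision one-layer Transformer of bandwidth less than $m/2$ reproduces this output,*
2. *there is a one-layer Transformer with $H=d_v=1$ and $O(\log n)$ bits of fixed-point precision that reproduces it on every input in $\mathrm{poly}(m,s,T,\log(n|\Sigma|))$ steps.*

For example, suppose $s$, $T$ and $\log|\Sigma|$ are polylogarithmic in $n$. Then polylogarithmic bandwidth suffices **if and only if** the equality length is polylogarithmic. We make no assumption on norms, margins or the bit length of the weights. Both parts concern models that are correct whatever the order in which the input positions are summed. In particular, the model in part 2 works with the left-to-right rounding of [9].

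The model in part 2 takes more steps than the original and has a large query dimension. Our second result shows that both changes are necessary. So the rule proposed in [9] fails if the architecture must stay the same.

**Theorem 1.2 (Informal).** *There is a function of equality length $O(\log n)$, computed in one step by a real-valued Transformer of constant size, such that in fixed-point or floating-point arithmetic*

1. *every one-step simulation has bandwidth $\Omega(n)$,*
2. *every simulation of bandwidth $n^{o(1)}$ has query dimension $n^{1-o(1)}$.*

These are results about how much information must pass through attention. The vocabulary and MLP of our construction can have size $n^{O(t)}$ when it takes $t$ steps, and we do not give an efficient algorithm for finding its weights.

## 2 Technique Overview

This section states the formal results and outlines the main argument. Appendix A defines the model, and Appendices B and C contain the complete proofs.

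**Input Representations.** Let $f:\Sigma^n\to\{0,1\}$, and order $m$-bit strings by their binary values. We say that $f$ *contains* $\mathsf{EQ}_m$ if there are a set $S\subseteq[n]$, a bit $\varepsilon$, and maps $\alpha:\{0,1\}^m\to\Sigma^S$ and $\beta:\{0,1\}^m\to\Sigma^{[n]\setminus S}$ such that
$$f(\alpha(\mathbf y),\beta(\mathbf z))=\mathsf{EQ}_m(\mathbf y,\mathbf z)\oplus\varepsilon\qquad\text{for all }\mathbf y\le\mathbf z .$$
The *equality length* $\mathrm{eq}(f)$ is the largest such $m\ge0$. Because of the promise, the definition also covers greater-than tests.

For a text $F:\Sigma^n\to\Gamma^T$ and a word $w$ over $\Gamma$, let $F_w(x)=1$ when $F(x)$ begins with $w$, and $F_w(x)=0$ otherwise. We set $\mathrm{eq}(F)=\max_w\mathrm{eq}(F_w)$.

We use two other measures. For $S\subseteq[n]$, let $M_S$ be the matrix of values of $f$, with rows indexed by $\Sigma^S$ and columns by $\Sigma^{[n]\setminus S}$.

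- The *split VC dimension* $\mathrm{vc}(f)$ is the largest VC dimension of the set of rows of any $M_S$ [12].
- The *one-way complexity* $\mathrm c(f)$ is the least integer $c\ge1$ such that every $M_S$ has at most $2^c$ distinct rows.

**Lower Bounds.** The lower bound in Theorem 1.1 is the communication argument of [9, 10, 11]. That argument cannot give Theorem 1.2, because the function there has logarithmic communication complexity under every partition. We use counting instead.

**Upper Bounds.** We do not round the given weights. We use them only to bound the split VC dimension. Small split VC dimension and small equality length together give small one-way complexity. The main step turns this into a decision tree with counting queries, and a softmax denominator answers one such query per step.

### 2.1 Tradeoff for All One-Layer Transformers: Theorem 1.1

Call a bounded-precision Transformer *order-robust* if it is correct for every order of summing the input positions.

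**Theorem 2.1.** *Let $F:\Sigma^n\to\Gamma^T$ be the text generated by a real-valued one-layer Transformer of size $s$, and let $m=\mathrm{eq}(F)$. Then*

1. *every order-robust one-layer Transformer that computes $F$ has bandwidth at least $m/2$,*
2. *an order-robust one-layer Transformer with $H=d_v=1$ and $O(\log n)$ bits of fixed-point precision computes $F$ in $O\big((sT)^{17}(m+1)^8\log^3(n|\Sigma|)\big)$ steps.*

A *counting query* is a set $A\subseteq[n]\times\Sigma$. Its answer on input $x$ is $|\{i:(i,x_i)\in A\}|$. A *counting tree* is a deterministic decision tree whose nodes ask counting queries. Theorem 2.1 follows from the next five statements.

**Lemma 2.2 (Lower Bound).** *Every order-robust one-layer Transformer that computes $f$ has bandwidth at least $\mathrm{eq}(f)/2$.*

**Lemma 2.3 (Real Weights).** *For $F$ as in Theorem 2.1 and every $w$, we have $\mathrm{vc}(F_w)=O((sT)^2)$.*

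**Lemma 2.4 (Few Rows).** *Every $f:\Sigma^n\to\{0,1\}$ satisfies $\mathrm c(f)=O\big((\mathrm{vc}(f)+1)^2(\mathrm{eq}(f)+1)^2\big)$.*

**Theorem 2.5 (Communication to Counting).** *Every $f:\Sigma^n\to\{0,1\}$ has a counting tree of depth $O\big(\mathrm c(f)^4\log^3(n|\Sigma|)\big)$.*

**Lemma 2.6 (Counting by Attention).** *A counting tree of depth $t$ can be simulated in $t$ steps by an order-robust one-layer Transformer with $H=d_v=1$ and $O(\log n)$ bits of fixed-point precision.*

*Proof of Theorem 2.1.* A Transformer that computes $F$ also computes each $F_w$, so Lemma 2.2 gives part 1.

For part 2, Lemmas 2.3 and 2.4 give $\mathrm c(F_w)=O((sT)^4(m+1)^2)$ for every $w$. Once a prefix $w$ of $F(x)$ is known, we find the next token by running the tree of Theorem 2.5 for $F_{w\gamma}$, for each $\gamma\in\Gamma$. In total we run at most $T|\Gamma|\le sT$ trees. We then apply Lemma 2.6 to the combined tree. ∎

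Theorem 2.5 is the main new ingredient. Lemma 2.3 adapts the argument of [12] to several steps. Lemma 2.4 is a Ramsey statement of a known kind [19]. The recent preprint [20] implies the stronger bound $\mathrm c(f)=O((\mathrm{vc}(f)+1)(\mathrm{eq}(f)+1))$, which lowers the exponents $17$ and $8$ to $9$ and $4$. We include a short proof of the weaker bound so that our results do not depend on it.

The real-valued model enters only through Lemma 2.3, so we also obtain a statement about all functions.

**Corollary 2.7.** *Every $f:\Sigma^n\to\{0,1\}$ is computed by a one-layer Transformer with $H=d_v=1$ and $O(\log n)$ bits of precision in $\mathrm{poly}(\mathrm{vc}(f),\mathrm{eq}(f),\log(n|\Sigma|))$ steps.*

### 2.2 From Communication to Counting: Theorem 2.5

*Proof overview.* Call two assignments to the same positions *equivalent* if one can always be substituted for the other without changing $f$. Every set of positions has at most $2^c$ equivalence classes, where $c=\mathrm c(f)$.

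An entropy bound shows that changing a random token can usually be compensated by changing a random block of $O(c)$ other tokens. We say that the block *absorbs* the change. So a single block, whose members we call *ports*, absorbs a constant fraction of all possible changes. Each of these changes is then described by a short 0/1 vector, which records the ports that compensate for it.

The ports can absorb only one change, since afterwards they are no longer in their original state. To reuse them, we give each port many further blocks that absorb changes of that port in either direction. These blocks act as a unary counter. Changing a token is now equivalent to adding its vector to the counters.

The counters have a small range, while two inputs can differ in $n$ places. But if their vectors have the same sum, the Steinitz lemma orders the changes so that the counters stay in range and return to zero. The two inputs are then equivalent. So $f$ depends only on the sum of the vectors, and each coordinate of that sum is a counting query.

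Finally, the ports and blocks must be present in the actual input, which need not look random. We search for them one token at a time. If a search fails, then the input avoids a large set of tokens, and this rules out an $\Omega(1/c)$ fraction of the remaining changes. Hence the search fails only $O(c\log(n|\Sigma|))$ times.

### 2.3 One Step Is Not Enough: Theorem 1.2

The example is password checking. Let $n=2r$, and fix a table $V=(\mathbf v_1,\dots,\mathbf v_r)$ of $r$-bit strings. Define $\mathsf{PW}_V(\mathbf u,\mathbf z)=1$ exactly when, for some $j$, the string $\mathbf u$ is the $j$-th unit vector and $\mathbf z=\mathbf v_j$.

**Theorem 2.8.** *For every $V$, we have $\mathrm{eq}(\mathsf{PW}_V)\le\log(r+1)$, and a real-valued Transformer of size $O(1)$ computes $\mathsf{PW}_V$ in one step. For all but an $o(1)$ fraction of the tables $V$, every $p$-bit one-layer Transformer that computes $\mathsf{PW}_V$ in $T$ steps with left-to-right summation satisfies*

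1. *$H(d_v+1)p=\Omega(n)$, if $T=1$,*
2. *$TH(d_q+d_v)p=\Omega(n)$, where $d_q$ is the query dimension.*

## 3 Conclusion

For small real-valued one-layer Transformers, the equality length determines the bandwidth of an exact low-precision simulation, up to polynomial factors. In this sense the promise problem of [9] is the only obstruction. The statement requires additional decoding steps and is false without them.

Several questions remain. We do not know the right exponent in Theorem 2.5, or whether the simulating model can have polynomially many parameters. We also do not know whether Theorem 2.5 holds with two-way communication in place of one-way communication. If it does, then worst-partition communication complexity characterizes the bandwidth of every total function.

## A Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$, take $\log$ to base two, and assume $n,|\Sigma|\ge2$.

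### A.1 Transformers

A one-layer Transformer is defined for a fixed input length $n$. It has a placeholder token $\bot$ and a finite vocabulary $\Gamma$ of tokens that it can generate. Each pair of a position and a token has an arbitrary embedding. From the embedding, each of the $H$ heads obtains by linear maps a query and a key in $\mathbb R^{d_q}$ and a value in $\mathbb R^{d_v}$.

The sequence starts as $x_1,\dots,x_n,\bot$. In each step, every head outputs
$$\frac{\sum_j e^{\langle Q,K_j\rangle}V_j}{\sum_j e^{\langle Q,K_j\rangle}},$$
where $Q$ is the query of the last token and $j$ ranges over the current sequence. A ReLU MLP reads the head outputs and the embedding of the last token, and produces one logit for each element of $\Gamma$. The token with the largest logit is appended, with ties broken in a fixed order. The Transformer *computes* a function if the value of the function is determined by the generated text.

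A *real-valued* Transformer performs all of these operations exactly. It has *size* $s$ if each of the following is at most $s$: the quantity $H(d_v+1)$, the vocabulary size $|\Gamma|$, and the number of arithmetic operations and comparisons used to evaluate the MLP and select the largest logit.

### A.2 Computations with Bounded Precision

A $p$-bit format is either fixed-point or floating-point, and is specified by how its $p$ bits are divided among the fields. In a $p$-bit Transformer, every number is stored in this format, and the result of every operation is rounded to the nearest representable number. The conventions for ties and overflow are arbitrary but fixed. Special symbols count among the $2^p$ bit patterns.

Attention sums are accumulated one term at a time, first over the input positions and then over the remaining tokens. Under *left-to-right summation*, the input positions are taken in increasing order. An *order-robust* Transformer is correct for every order of the input positions. For example, a fixed-point model whose sums cannot overflow behaves identically in all orders.

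### A.3 Results Used

**Fact A.1 (Sauer–Shelah).** A family of Boolean functions of VC dimension at most $d$ has at most $(k+1)^d$ restrictions to any $k$ points.

**Fact A.2 (Goldberg–Jerrum [21]).** Suppose $h:\mathbb R^k\times\mathbb R^{k'}\to\{0,1\}$ is computed with at most $t$ arithmetic operations $+,-,\times,\div$ and comparisons of real numbers. Then $\{h(a,\cdot):a\in\mathbb R^k\}$ has VC dimension $O(kt)$.

**Fact A.3 (Steinitz lemma [22]).** Suppose finitely many vectors in $\mathbb R^k$ have $\ell_\infty$ norm at most $1$ and sum to zero. Then they can be ordered so that every partial sum has $\ell_\infty$ norm at most $k$.

## B Proofs of Sections 2.1 and 2.2

### B.1 The Lower Bound

*Proof of Lemma 2.2.* Let $S,\alpha,\beta,\varepsilon$ witness that $f$ contains $\mathsf{EQ}_m$, and let $W$ be the bandwidth. Alice holds the positions in $S$ and Bob holds the rest. Run the Transformer with an order that puts $S$ first.

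At the start of a step, both players know the generated tokens, and hence the queries. Alice sends her $H(d_v+1)$ rounded partial sums. Bob completes the sums and returns the $Hd_v$ quotients. Both players then compute the next token. In total they exchange at most $2W$ bits.

Suppose the inputs $(\alpha(\mathbf y),\beta(\mathbf y))$ and $(\alpha(\mathbf z),\beta(\mathbf z))$ have the same transcript for some $\mathbf y<\mathbf z$. Then $(\alpha(\mathbf y),\beta(\mathbf z))$ has that transcript too, although $f$ has the opposite value there. So there are at least $2^m$ transcripts, and $m\le2W$. ∎

### B.2 From Real Weights to Few Rows

*Proof of Lemma 2.3.* Fix $S$ and a word $w$ with $|w|\le T$. We have $F_w(x)=1$ exactly when, for each $t\le|w|$, the Transformer run on $x,\bot,w_1,\dots,w_{t-1}$ selects $w_t$. The queries in these runs do not depend on $x$.

Let $a$ list the contributions of the positions in $S$ to all numerators and denominators in these runs. It has at most $sT$ coordinates and depends only on the row of $M_S$. Let $a'$ list the remaining contributions, together with the constants used by the MLP. It depends only on the column. The value $F_w(x)$ is computed from $(a,a')$ with $O(sT)$ operations, so Fact A.2 gives the bound. ∎

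The next proof combines a leave-one-out argument from learning theory [23] with the induction of [24].

*Proof of Lemma 2.4.* Fix $M=M_S$. Let $d=\max(1,\mathrm{vc}(f))$, $m=\mathrm{eq}(f)$ and $\tau=2^{m+1}$. An *$\varepsilon$-triangle* of length $t$ consists of rows $u_1,\dots,u_t$ and columns $w_1,\dots,w_t$ with $M(u_a,w_a)=1-\varepsilon$ and $M(u_a,w_{a'})=\varepsilon$ for $a<a'$. By the definition of $m$, every triangle has length less than $\tau$.

**Large constant submatrices.** Let $\mathcal R$ and $\mathcal C$ be nonempty lists of rows and columns, possibly with repetitions. We claim that $M$ is constant on a submatrix that has at least a $1/(2(8\tau)^d)$ fraction of $\mathcal R$ and a $1/4$ fraction of $\mathcal C$.

Given a row $u$ and columns $w_1,\dots,w_{8\tau}$, call an index $j$ *exposed* if some row differs from $u$ at $w_j$ and agrees with $u$ at every $w_i$ with $i\ne j$. The exposed indices with $M(u,w_j)=\varepsilon$, together with these rows, form an $\varepsilon$-triangle. So fewer than $2\tau$ indices are exposed.

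Draw $u$ from $\mathcal R$ and the columns from $\mathcal C$, all independently and uniformly. By symmetry, the last index is exposed with probability at most $1/4$. Fix $w_1,\dots,w_{8\tau-1}$ so that this remains true, and group the rows of $M$ by their values on these columns. By Fact A.1 there are at most $(8\tau)^d$ groups.

The last index is exposed exactly when the column $w_{8\tau}$ is not constant on the group of $u$. By Markov's inequality, at least half of $\mathcal R$ lies in groups on which at least half of the columns of $\mathcal C$ are constant. Among these groups, take the one with the most members in $\mathcal R$. Among its constant columns, take those with the more common value. This proves the claim.

**Counting rows.** We may assume that $M$ has at least two distinct rows. Let $J$ be a minimal set of columns that separates all distinct rows. By Fact A.1, there are at most $(|J|+1)^d$ distinct rows. By minimality, for each $j\in J$ there are rows $u_j^0,u_j^1$ that agree on $J\setminus\{j\}$ and have values $0$ and $1$, respectively, at $j$.

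For nonempty $X\subseteq J$, let $t_\varepsilon(X)$ be the greatest length of a sequence of distinct $j_1,\dots,j_t\in X$ with $M(u^0_{j_a},j_{a'})=\varepsilon$ for all $a<a'$. The rows $u_{j_a}^{1-\varepsilon}$ turn such a sequence into an $\varepsilon$-triangle, so $t_\varepsilon(J)<\tau$.

Let $\kappa=\log(6(8\tau)^d)$. We show by induction on $|X|$ that
$$t_0(X)\,t_1(X)\ge|X|^{1/\kappa}.$$
This is clear for $|X|=1$. Otherwise, split $X$ into two parts of size at least $|X|/3$. Apply the claim to the rows $u_j^0$ indexed by the first part and to the columns in the second part. We obtain disjoint sets $Y,Z\subset X$, each of size at least $2^{-\kappa}|X|$, and a bit $\varepsilon$ such that $M(u_j^0,j')=\varepsilon$ for all $j\in Y$ and $j'\in Z$.

Concatenating sequences gives $t_\varepsilon(X)\ge t_\varepsilon(Y)+t_\varepsilon(Z)$. Also, $t_{1-\varepsilon}(X)$ is at least both $t_{1-\varepsilon}(Y)$ and $t_{1-\varepsilon}(Z)$. Therefore
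$$t_0(X)t_1(X)\ge t_0(Y)t_1(Y)+t_0(Z)t_1(Z)\ge2\,(2^{-\kappa}|X|)^{1/\kappa}=|X|^{1/\kappa}.$$

Taking $X=J$ gives $\log|J|\le2\kappa(m+1)=O(d(m+1)^2)$. So the logarithm of the number of distinct rows is $O(d^2(m+1)^2)$. ∎

### B.3 From Few Rows to Counting Queries

This section proves Theorem 2.5. The plan of setting aside a small structure that can later absorb many changes is borrowed from the absorbing method in combinatorics [25].

For $u,u'\in\Sigma^S$, write $u\equiv u'$ if their rows in $M_S$ are equal. If $u\equiv u'$ and we extend both by the same assignment to further positions, the extensions are equivalent. Equivalent assignments to all of $[n]$ have the same value of $f$.

Let $c=\mathrm c(f)$, and set
$$N=n|\Sigma|^2,\qquad b=128c,\qquad L=\lceil3\log N\rceil,$$
$$R=bL+1,\qquad K=b+Rb^2,\qquad \eta=\frac1{64bK}.$$

A *switch* is a triple $g=(i,a,a')$, where $i\in[n]$ and $a\ne a'$ are letters. It is *off* when position $i$ holds $a$, and *on* when position $i$ holds $a'$. Its *reverse* is $(i,a',a)$. There are at most $N$ switches. A set of switches is *symmetric* if it is closed under reversal.

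A *block* is a $b$-tuple of switches. If its positions are distinct, then each $z\in\{0,1\}^b$ gives an assignment to these positions, with $0$ meaning off and $1$ meaning on. A block *occurs* in $x$ if all of its switches are off in $x$.

**Definition B.1.** A block $B$ *absorbs* a switch $g$ if their $b+1$ positions are distinct and there are $z^+,z^-\in\{0,1\}^b$ such that
$$(g\text{ on},\ B\text{ at }0)\equiv(g\text{ off},\ B\text{ at }z^+),\tag{1}$$
$$(g\text{ off},\ B\text{ at }0)\equiv(g\text{ on},\ B\text{ at }z^-).\tag{2}$$

Reversing $g$ exchanges (1) and (2). So $B$ absorbs $g$ if and only if it absorbs the reverse of $g$.

**Lemma B.2 (Random Blocks Absorb).** *Let $Q$ be a nonempty symmetric set of switches in which no position carries more than $2\eta|Q|$ switches. For independent uniform $g\in Q$ and $B\in Q^b$, the probability that $B$ fails to absorb $g$ is at most $1/32$.*

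*Proof.* Two of the $b+1$ positions coincide with probability at most $b(b+1)\eta\le1/64$. Condition on the positions being distinct.

The relation $\equiv$ divides the cube $\{0,1\}^{b+1}$ of settings into at most $2^c$ classes. Call a coordinate *frozen* at a point if it is constant on the class of that point. A class of density $\pi$ has at most $\log(1/\pi)$ frozen coordinates. So the expected number of frozen coordinates at a uniform point is at most the entropy of its class, which is at most $c$.

Reversing each switch independently with probability $1/2$ preserves the distribution of the switches, and moves the all-off point to a uniform point of the cube. Hence the expected number of coordinates frozen at the all-off point is at most $c$. The $b+1$ switches are exchangeable, so $g$ is frozen there with probability at most $c/(b+1)<1/128$.

If $g$ is not frozen there, then (2) holds for some $z^-$. By reversing $g$, we see that (1) also fails with probability less than $1/128$. Adding the three failure probabilities gives the bound. ∎

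**Lemma B.3 (Search).** *Let $Q$ be a nonempty set of switches, and let $\mathcal F\subseteq Q^b$ have density greater than $1/2$. With $O(b\log N)$ counting queries to $x$, one can find either*

1. *a block of $\mathcal F$ that occurs in $x$, or*
2. *more than $|Q|/(2b)$ switches $(i,a,a')\in Q$ with $x_i\ne a$.*

*Proof.* Call a tuple in $Q^j$ *promising* if more than a $(b-j)/(2b)$ fraction of its completions lie in $\mathcal F$. The empty tuple is promising, and a promising $b$-tuple belongs to $\mathcal F$.

Take a promising tuple of length $j<b$. Let $Q'$ be the set of switches that extend it to a promising tuple. Then
$$\frac{b-j}{2b}<\frac{|Q'|}{|Q|}+\frac{b-j-1}{2b},$$
so $|Q'|>|Q|/(2b)$.

Ask the query $\{(i,a):(i,a,a')\in Q'\text{ for some }a'\}$. If the answer is zero, return $Q'$. Otherwise, binary search with $O(\log N)$ queries finds a switch of $Q'$ that is off in $x$. Append it and continue. ∎

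*Proof of Theorem 2.5.* We describe the tree as an algorithm that knows $f$ and queries $x$.

**State.** The algorithm keeps sets $\Lambda_i\subseteq\Sigma$ with $x_i\in\Lambda_i$, and initially $\Lambda_i=\Sigma$. It also keeps a list of *port blocks*, initially empty. The *pool* $P$ consists of the switches $(i,a,a')$ with $a,a'\in\Lambda_i$ that are absorbed by no port block on the list. The pool is symmetric and never grows.

**One round.** While $P\ne\emptyset$, the algorithm performs the following round. The state changes only when the round ends.

1. If some position $i$ carries more than $\eta|P|$ switches of $P$, find $x_i$ by binary search, set $\Lambda_i=\{x_i\}$, and end the round.
2. Let $G$ be the set of switches in $P$ that are absorbed by at least $3/4$ of the blocks in $P^b$. Search for a block $D\in G^b$ that occurs in $x$ and absorbs at least half of $G$. The switches of $D$ are called *ports*.
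3. For each port $g$ of $D$, do the following $R$ times. Search for a block in $P^b$ that occurs in $x$, absorbs $g$, and avoids the positions of all blocks found earlier in this round, including $D$.
4. Add $D$ to the list. *Reserve* every position $i$ of the blocks found in steps 2 and 3, and set $\Lambda_i=\{x_i\}$ for these positions.

Each search uses Lemma B.3. If a search has the second outcome, then for each returned switch $(i,a,a')$ we delete $a$ from $\Lambda_i$. We then end the round and discard its blocks. Such a round is *failed*. A round that reaches step 4 is *complete*.

**The searches are valid.** Suppose step 1 does not end the round. By Lemma B.2 and Markov's inequality, $|G|\ge7|P|/8$. The set $G$ is symmetric, and no position carries more than $2\eta|G|$ of its switches. So Lemma B.2 also applies to $G$. By Markov's inequality again, at least $15/16$ of the blocks in $G^b$ absorb at least half of $G$. This justifies the search in step 2.

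A round uses at most $K$ positions. A uniform block of $P^b$ meets one of them with probability at most $bK\eta=1/64$. Every port lies in $G$, so each family searched in step 3 has density at least $3/4-1/64>1/2$.

**Number of queries.** There are three kinds of rounds.

- A round that ends in step 1 removes more than an $\eta$ fraction of the pool. There are $O(\eta^{-1}\log N)$ such rounds, and each uses $O(\log N)$ queries.
- A failed round removes at least a $1/(4b)$ fraction of the pool. There are $O(b\log N)$ such rounds, and each uses $O(K\log N)$ queries.
- A complete round removes at least $|G|/2\ge|P|/3$ switches. There are at most $L$ such rounds, and each uses $O(K\log N)$ queries.

The total is $O(bK\log^2N)=O(c^4\log^3N)$.

**Counters.** Now suppose that the pool is empty. Let $U$ be the set of reserved positions, and let $k\le bL=R-1$ be the total number of ports on the list. A reserved position carries no switch of any later pool. So all blocks from complete rounds occupy disjoint sets of positions.

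Each port $g$ has $R$ blocks that absorb it. For each of these blocks, fix settings $z^+$ and $z^-$ as in Definition B.1. For an integer $t$ with $|t|\le R$, say that the *counter* of $g$ has value $t$ if

- its first $|t|$ blocks are at their settings $z^+$ (when $t>0$) or $z^-$ (when $t<0$), and
- its other blocks are at $0$.

Then, for $-R\le t<R$,
$$(g\text{ on},\ \text{counter }t)\equiv(g\text{ off},\ \text{counter }t+1).\tag{3}$$
For $t\ge0$, this is (1) applied to block number $t+1$. For $t<0$, it is (2) applied to block number $|t|$.

For $z\in\{0,1\}^k$ and $v\in\{-R,\dots,R\}^k$, let $[z;v]$ be the assignment to $U$ that has the ports at $z$ and the counters at $v$. Applying (3) to one port at a time gives
$$[z;v]\equiv[0;v+z]\qquad\text{whenever }\|v\|_\infty\le R-1.\tag{4}$$
All of these blocks occur in $x$, so $x$ equals $[0;0]$ on $U$.

**Vectors of tokens.** For each $i\notin U$, fix a letter $a_i^*\in\Lambda_i$ and set $\ell_i(a_i^*)=0\in\{0,1\}^k$. Let $a$ be any other letter of $\Lambda_i$. Since the pool is empty, some port block absorbs the switch $(i,a_i^*,a)$. Let $\ell_i(a)\in\{0,1\}^k$ be a setting $z^+$ given by (1), extended by zeros on the other ports.

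By (1) and (4), for all $a\in\Lambda_i$ and $\|v\|_\infty\le R-1$, we have the following equivalences of assignments to $\{i\}\cup U$:
$$(a,[0;v])\equiv(a_i^*,[\ell_i(a);v])\equiv(a_i^*,[0;v+\ell_i(a)]).\tag{5}$$

**The final queries.** The algorithm now computes
$$\ell(x)=\sum_{i\notin U}\ell_i(x_i).$$
Each of its $k$ coordinates is one counting query. The algorithm then picks any $y\in\prod_i\Lambda_i$ with $\ell(y)=\ell(x)$ and outputs $f(y)$. Such a $y$ exists, since $x$ is one.

**Correctness.** It remains to show that $f(y)=f(x)$. The vectors $\ell_i(x_i)-\ell_i(y_i)$, for $i\notin U$, have $\ell_\infty$ norm at most $1$ and sum to zero. By Fact A.3, we can order these positions as $i_1,\dots,i_q$ so that the partial sums $v_0=0,v_1,\dots,v_q=0$ all have norm at most $k\le R-1$.

Let $x^{(j)}$ be the input that equals $y$ on $i_1,\dots,i_j$, equals $x$ on $i_{j+1},\dots,i_q$, and equals $[0;v_j]$ on $U$. For $i=i_j$ we have
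$$v_{j-1}+\ell_i(x_i)=v_j+\ell_i(y_i).$$
Applying (5) to both sides gives $(x_i,[0;v_{j-1}])\equiv(y_i,[0;v_j])$. Therefore $f(x^{(j-1)})=f(x^{(j)})$.

Finally, $x^{(0)}=x$. Also $x^{(q)}=y$, because $v_q=0$ and $y$ agrees with $x$ on $U$. Hence $f(x)=f(y)$. ∎

### B.4 From Counting Queries to Transformers

As in [13], the generated tokens trace a path in a decision tree. As in [9], the softmax denominator carries information.

*Proof of Lemma 2.6.* Pad the tree so that all leaves have depth $t$. Each internal node $\nu$ has a query $A_\nu$ and children $(\nu,0),\dots,(\nu,n)$. Identify the root with $\bot$, and let the other nodes be the vocabulary.

Let $\phi=\lceil2\log(n+1)\rceil+1$. We use the fixed-point format with a sign bit, $\phi$ integer bits and $\phi$ fractional bits.

**Embedding and weights.** Give a distinct one-hot embedding to each node and to each pair $(i,a)\in[n]\times\Sigma$. The linear maps can then produce any prescribed representable queries, keys and values without error. Index the query coordinates by $([n]\times\Sigma)\cup\{*\}$, and use the following keys and values.

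| Token | Key | Value |
|---|---|---|
| letter $a$ at input position $i$ | unit vector at $(i,a)$ | $0$ |
| $\bot$ | zero vector | $1$ |
| generated token | unit vector at $*$ | $0$ |

The query vector of node $\nu$ is $0$ on $A_\nu$ and $-(\phi+1)$ on all other coordinates.

**Numerator and denominator.** Every score is $0$ or $-(\phi+1)$, and $e^{-(\phi+1)}$ rounds to zero. Suppose the last token is $\nu$ and the answer to $A_\nu$ is $k$. Then the numerator is $1$ and the denominator is $1+k$. Both sums are exact in every order.

The head outputs $o_k$, the rounding of $1/(1+k)$. The numbers $o_0,\dots,o_n\in[0,1]$ are distinct, because before rounding they differ by at least $(n+1)^{-2}\ge2^{1-\phi}$.

**MLP layer.** Let $o$ be the head output, and let $\chi_\nu$ be the embedding coordinate indicating that the last token is $\nu$. Give the child $(\nu,k)$ the logit
$$\mathrm{ReLU}(\chi_\nu)-\mathrm{ReLU}(o-o_k+\chi_\nu-1)-\mathrm{ReLU}(o_k-o+\chi_\nu-1).$$
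All intermediate values are representable. The logit is $0$ when $\chi_\nu=0$, and $1-|o-o_k|$ when $\chi_\nu=1$. So the correct child has the unique largest logit, and after $t$ steps the last token is the correct leaf. ∎

## C Proofs of Section 2.3

*Proof of Theorem 2.8.*

**Equality length.** The function accepts only $r$ inputs, so each $M_S$ has at most $r$ nonzero rows. In a copy of $\mathsf{EQ}_m$, the rows $\alpha(\mathbf y)$ and $\alpha(\mathbf z)$ differ in column $\beta(\mathbf z)$ whenever $\mathbf y<\mathbf z$. Hence $2^m\le r+1$.

**The real-valued Transformer.** Use one head with all scores equal to zero and $d_v=1$. Let $\mathrm{val}(\mathbf z)=\sum_i2^{i-1}z_i$, and assign values as follows.

- A one at position $j\le r$ has value $2^r+\mathrm{val}(\mathbf v_j)$.
- A one at position $r+i$ has value $-2^{i-1}$.
- A zero has value $0$, and $\bot$ has value $-2^r$.

Writing $|\mathbf u|$ for the number of ones in $\mathbf u$, the numerator is the integer
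$$2^r(|\mathbf u|-1)+\sum_{j:\,u_j=1}\mathrm{val}(\mathbf v_j)-\mathrm{val}(\mathbf z).$$
It is negative when $|\mathbf u|=0$ and positive when $|\mathbf u|\ge2$. So it vanishes exactly on the accepted inputs. The denominator is $n+1$. Given the head output $o$, the MLP accepts when $\mathrm{ReLU}(o)+\mathrm{ReLU}(-o)<1/(2n+2)$.

**One step.** The $2^{r^2}$ tables give distinct functions. We show that a model violating either bound gives a short description of its function.

Suppose $T=1$ and $W:=H(d_v+1)p\le r/6$. Record the following.

- The numbers $H,d_v,p$ and the format, using $O(\log r)$ bits.
- The scores and values of $\bot$ and of all $2n$ position–letter pairs, using $(4r+1)W$ bits.
- The head outputs on the $r$ accepted inputs, using at most $rW$ bits.

The first two items determine the head outputs on every input. An input is accepted exactly when its head outputs appear in the third item. So the function is described by $5r^2/6+O(r)$ bits.

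**Any number of steps.** Let $E=H(2d_q+d_v)p$, and suppose $TE\le r/7$. Record the following.

- The numbers $T,H,d_q,d_v,p$ and the format, using $O(\log r)$ bits.
- The keys and values of all position–letter pairs, using at most $4rE$ bits.
- A *trace* for each accepted input. For each step, the trace lists the queries, keys and values of the last token, and the head outputs. The traces use at most $2rTE$ bits in total.

Say that an input *matches* a trace if, at every step, the head outputs computed from that input and the listed vectors equal the listed outputs. This can be checked from the record. Every accepted input matches its own trace. Conversely, if an input matches a trace, then by induction on the steps it generates the same tokens as the corresponding accepted input, and so it is accepted. The function is therefore described by $6r^2/7+O(\log r)$ bits.

Together, the two kinds of description cover only a $2^{-\Omega(r^2)}$ fraction of the tables. For every other table, both bounds hold. ∎
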